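\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{defi}{Definition}
\newtheorem{ass}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\E}{\mathbb{E}}

\title{Near-Optimal Risk Bounds for Scenario Optimization\\ with Removed Constraints and Observed Support}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In scenario optimization, the cost of a solution can be lowered by removing sampled constraints, and its risk can be assessed from the number of constraints that determine it. Suppose that at most $R$ out of $n$ constraints are removed, by any rule. We prove that the probability of obtaining a solution that is determined by at most $k$ constraints and has risk above $\epsilon$ is at most $\binom{k+R}{k}P(\mathrm{Bin}(n,\epsilon)\le k+R)$. The problem may be degenerate, and the removed constraints need not be violated. A version with risk levels depending on $k$ strictly improves a theorem of Picallo and D\"orfler, and extends a recent sharp bound of Calafiore to $R>0$. For all $n$, $k$, $R$ and $\epsilon$, the bound (capped at one) is tight up to a factor polynomial in $k+R$, already for convex programs in $k+2$ variables. As $R$ grows, the resulting safety margin is optimal, including its leading constant.
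\end{abstract}

\section{Introduction}

The constraints of an optimization problem often depend on quantities that are known only through data. Protecting a decision against all values of these quantities can be very costly, so one usually accepts a small probability of constraint violation, called the risk. The scenario approach \cite{CC05,CG08} enforces the constraints on independent samples, or scenarios, and bounds the risk of the solution without knowledge of their distribution.

Two refinements make the approach less conservative. Sampling and discarding \cite{CG11,Cal10} lowers the cost by removing $R$ of the $n$ scenarios, with a guarantee that depends on the number $d$ of variables. The wait-and-judge method \cite{CG18,GC24} removes nothing, but replaces $d$ by the observed number $k$ of scenarios that determine the solution. Picallo and D\"orfler \cite{PD19} combined the two and applied the result to optimal power flow. Their bound carries a factor $\binom nR$, and they asked whether it can be tightened.

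Several related results have appeared since. Calafiore \cite{Cal26} found the exact worst case of the wait-and-judge method without removals. That paper also treats optimal and sequential discarding. For optimal discarding, it counts the scenarios needed to reproduce the whole removal procedure, rather than only its final solution. Cascades that remove entire support sets admit bounds with no combinatorial factor \cite{RPM20,Cal26b}. These guarantees are tied to particular removal rules. Sample compression bounds \cite{Lan05,Ber25} allow general rules, but the standard one carries a factor $\binom nk$. Lower bounds of the correct order are known for general compression schemes \cite{HK18} and for abstract models of sampling with removal \cite{CGLS}, both of which are broader than convex programming.

This leaves the following question: what is the smallest risk that can be certified from $k$ and $R$, if the removal rule is unrestricted? We show that the factor $\binom nR$ can be replaced by $\binom{k+R}{k}$, applied to a binomial tail, and that this is correct up to a polynomial in $k+R$. For $R=0$ our lower bound is exact, which settles a question in \cite{Cal26} about the number of variables needed to reach the worst case.

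Section~\ref{sec:prev} recalls the definitions and the closest earlier theorems. Section~\ref{sec:main} gives the new bound and an example. Section~\ref{sec:tight} establishes its tightness, and Section~\ref{sec:concl} concludes. The proofs are in the appendices.

\section{Definitions and earlier results}\label{sec:prev}

We write $[n]=\{1,\dots,n\}$ and
\[
b(i;m,p)=\binom mi p^i(1-p)^{m-i},\qquad F(i;m,p)=\sum_{j=0}^i b(j;m,p).
\]
The order statistics of $n$ independent uniform points in $(0,1)$ are $U_{(1)}<\dots<U_{(n)}$, so that $P(U_{(i+1)}>\epsilon)=F(i;n,\epsilon)$.

\begin{defi}[scenario solution and risk]
Let $\delta^{(1)},\dots,\delta^{(n)}$ be independent copies of a random element $\delta$, and let $\mathcal X,\mathcal X_\delta\subseteq\mathbb R^d$ be closed convex sets. For $A\subseteq[n]$, let
\begin{equation}\label{eq:sp}
x_A=\arg\min_{x\in\mathcal X}c^Tx\quad\text{s.t.}\quad x\in\mathcal X_{\delta^{(i)}}\ \text{ for all } i\in A.
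\end{equation}
The risk of a point $x$ is $V(x)=P(x\notin\mathcal X_\delta)$.
\end{defi}

\begin{ass}\label{ass}
Problem \eqref{eq:sp} has a unique solution for every finite list of scenarios, including the empty list. The solutions and the violation events are measurable.
\end{ass}

\begin{defi}[removal and complexity]
The set of solutions obtainable with at most $R$ removals is
\[
\mathcal S_R=\{x_{[n]\setminus I}:|I|\le R\}.
\]
The complexity of $x\in\mathcal S_R$ is $s(x)=\min\{|B|:B\subseteq[n],\ x_B=x\}$.
\end{defi}

Equivalently, $\mathcal S_R$ consists of the points $x_A$ that violate at most $R$ scenarios. An index $i\in A$ is a \emph{support constraint} if $x_{A\setminus\{i\}}\ne x_A$. A problem is \emph{non-degenerate} if, almost surely, the support constraints alone reproduce each $x_A$. Their number is then an upper bound on $s(x_A)$.

\subsection{Discarding with a bound on the dimension \cite{CG11}}

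\begin{thm}[\cite{CG11}]
If a rule removes $R$ scenarios and its solution $x$ almost surely violates all of them, then
\begin{equation}\label{eq:cg}
P(V(x)>\epsilon)\le\binom{R+d-1}{R}F(R+d-1;n,\epsilon).
\end{equation}
\end{thm}

\subsection{Discarding with observed support \cite{PD19}}

\begin{thm}[\cite{PD19}]\label{thm:pd}
Fix $R$ and $\beta\in(0,1)$, and put $N=n-R$. For $k<N$, let $\epsilon^{\rm PD}_k$ be the root in $(0,1)$ of
\begin{equation}\label{eq:pd}
\binom nR\binom Nk(1-\epsilon)^{N-k}=\frac{\beta}{N+1}\sum_{m=k}^N\binom mk(1-\epsilon)^{m-k}.
\end{equation}
Suppose that the problem is non-degenerate, and that a rule removes $R$ scenarios, all almost surely violated by its solution $x$. If $k^*$ is the number of support constraints of $x$, then $P(V(x)>\epsilon^{\rm PD}_{k^*})\le\beta$.
\end{thm}

Equation \eqref{eq:pd} is the one derived in the proof in \cite{PD19}; the statement there prints $\binom Nk$ inside the sum.

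\subsection{The exact bound without removals \cite{Cal26}}

\begin{thm}[\cite{Cal26}]\label{thm:cal}
Let $L<n$ and $0<\epsilon_0\le\dots\le\epsilon_L<1$. The supremum over all problems of the probability that $x=x_{[n]}$ has $s(x)\le L$ and $V(x)>\epsilon_{s(x)}$ equals $P(\exists k\le L:U_{(k+1)}>\epsilon_k)$. In particular,
\begin{equation}\label{eq:cal}
\sup P\big(s(x_{[n]})\le k,\ V(x_{[n]})>\epsilon\big)=F(k;n,\epsilon).
\end{equation}
\end{thm}

The supremum in \eqref{eq:cal} is approached in \cite{Cal26} with $2k+2$ variables. Whether convex programs with $k+2\le d<2k+2$ suffice is left open there.

\section{Risk after discarding, given the complexity}\label{sec:main}

Bound \eqref{eq:cg} does not benefit from a small complexity, while \eqref{eq:pd} pays for every set that could have been removed. Most of these sets lead to the same few solutions, so we count distinct solutions instead. For $k+R<n$, define
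\begin{equation}\label{eq:Q}
Q(k,R,\epsilon)=\binom{k+R}{k}F(k+R;n,\epsilon).
\end{equation}

\begin{thm}\label{thm:main}
Let Assumption~\ref{ass} hold. Fix $0\le R<n$ and levels $\epsilon_k\in(0,1]$ for $0\le k<n-R$. Let $Z$ be the number of points $x\in\mathcal S_R$ such that, for some $k$, $s(x)\le k$ and $V(x)>\epsilon_k$. Then
\begin{equation}\label{eq:main}
P(Z\ge1)\le\E Z\le\Psi:=\E\left[\max_{0\le k<n-R}\binom{k+R}{k}\mathbf 1\{U_{(k+R+1)}>\epsilon_k\}\right].
\end{equation}
In particular, $\Psi\le\sum_kQ(k,R,\epsilon_k)$, and for any single $k$ and $\epsilon$,
\begin{equation}\label{eq:single}
P\big(\exists x\in\mathcal S_R:\ s(x)\le k,\ V(x)>\epsilon\big)\le Q(k,R,\epsilon).
\end{equation}
\end{thm}

The proof is in Appendix~\ref{app:main} and does not use convexity. The theorem covers all removal rules at once, and it needs neither non-degeneracy nor violation of the removed constraints. Bound \eqref{eq:single} is \eqref{eq:cg} with $k+1$ in place of $d$. For $R=0$, \eqref{eq:main} is the upper bound of Theorem~\ref{thm:cal}, and we claim no novelty in that case. For $R\ge1$, it improves Theorem~\ref{thm:pd} for all values of the parameters.

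\begin{cor}\label{cor:dom}
If $R\ge1$ and $\epsilon_k=\epsilon^{\rm PD}_k$ for all $k$, then $\Psi<\beta$. Hence all the levels in Theorem~\ref{thm:pd} can be lowered simultaneously without loss of confidence.
\end{cor}

The proof, also in Appendix~\ref{app:main}, shows that \eqref{eq:main} is likewise strictly better than Theorem~\ref{thm:cal} combined with a union bound over the removed sets.

A convenient choice of levels with $\Psi\le\beta$ is the root $\bar\epsilon(k,R)$ of
\begin{equation}\label{eq:bar}
Q(k,R,\epsilon)=\frac{\beta}{(k+1)(k+2)}.
\end{equation}
To see the size of the gain, fix $k$ and $\beta$, and let $n\to\infty$ with $R/n\to\rho\in(0,1)$. The Chernoff bound and Stirling's formula give
\[
\bar\epsilon(k,R)\to\rho,\qquad \epsilon^{\rm PD}_k\to1-(1-\rho)\rho^{\rho/(1-\rho)}.
\]
When $5\%$ of the scenarios are removed, these limits are $5\%$ and $18.9\%$.

\begin{rem}[Implementation]\label{rem:impl}
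Given a target risk $\epsilon$, tabulate for each $k$ the largest $R(k)$ with $\bar\epsilon(k,R(k))\le\epsilon$, where one exists. Sum \eqref{eq:single} over the pairs $(k,R(k))$. With probability at least $1-\beta$, for all $k$, every solution that is reproduced by $k$ scenarios and violates at most $R(k)$ scenarios then has risk at most $\epsilon$. One may therefore remove and restore constraints freely until this test is passed. This covers iterative procedures such as the one used for power flow in \cite{PD19}, where $R$ is chosen after $k$ has been seen.
\end{rem}

\subsection{Illustrative example}

We use the example of \cite{PD19}: a nonzero linear function is minimized subject to $\|x\|_2\le\delta$. We take $\delta$ uniform on $(0,1)$ and let $\mathcal X$ be the unit ball. Here $k=1$ in every dimension.

The first two rows of Table~\ref{tab} use the total sample sizes of \cite{PD19}, and the third shows the effect of a larger complexity. The table also includes the standard compression bound $\binom nkF(R;n-k,\epsilon)$ \cite{Lan05}, with $\beta$ divided among the values of $k$ as in \eqref{eq:bar}.

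Removing the $R$ smallest radii gives an expected radius of $(R+1)/(n+1)$. For $n=2247$, this rises from $0.008$ under Theorem~\ref{thm:pd} to $0.030$ under \eqref{eq:bar}. The largest radius with risk at most $0.05$ is $0.05$.

\begin{table}[h]
\centering
\caption{Largest admissible $R$ for $\epsilon=0.05$ and $\beta=10^{-3}$.}\label{tab}
\begin{tabular}{|r|r||c|c|c|}\hline
$n$&$k$&Theorem \ref{thm:pd}&Compression&New bound \eqref{eq:bar}\\\hline\hline
928&1&5&16&19\\\hline
2247&1&17&61&66\\\hline
2247&10&11&13&31\\\hline
\end{tabular}
\end{table}

\section{Tightness of the bound}\label{sec:tight}

From now on $h=k+R<n$. Let $P_d(k,R,\epsilon)$ be the supremum of the left side of \eqref{eq:single} over convex problems in $d$ variables that satisfy Assumption~\ref{ass}. A rule may select any point of $\mathcal S_R$, so this is the worst-case probability of a false certificate.

\begin{thm}\label{thm:tight}
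Let $d\ge k+2$ and $\epsilon\in(0,1)$, and write $Q=Q(k,R,\epsilon)$.
\begin{enumerate}
\item[(a)] $\displaystyle\frac{\min\{1,Q\}}{8(h+1)^4}\le P_d(k,R,\epsilon)\le\min\{1,Q\}$.
\item[(b)] If $Q\ge(h+1)^{14}$, then $P_d(k,R,\epsilon)>1/4$.
\item[(c)] If $k=0$ or $R=0$, then $P_d(k,R,\epsilon)=Q$.
\end{enumerate}
The same holds if only non-degenerate problems whose feasible sets have nonempty interior are admitted.
\end{thm}

The proof is in Appendix~\ref{app:tight}. The gap in (a) does not depend on $n$ or $\epsilon$, and it is polynomial in $h$, whereas $\binom hk$ can be exponential in $h$. Part (c) with $R=0$ answers the question recalled after Theorem~\ref{thm:cal} in the affirmative.

For small $k$, the factor $\binom hk$ is itself polynomial in $h$, and a second construction is needed. It applies even to removal that minimizes the cost. Define
\[
\kl(q,p)=q\ln\frac qp+(1-q)\ln\frac{1-q}{1-p},\qquad J(\epsilon)=n\,\kl(h/n,\epsilon)\quad\text{for }\epsilon\ge h/n.
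\]

\begin{thm}\label{thm:opt}
For every $\theta\in(0,1)$ there is $R_\theta$ with the following property. Let $R\ge R_\theta$, $1\le k\le\sqrt R$ and $n\ge2h$, and define $\epsilon>h/n$ by $J(\epsilon)=\theta\ln\binom hk$. Then there is a linear scenario program satisfying Assumption~\ref{ass} for which, with probability at least $1/3$, the cheapest point $x$ of $\mathcal S_R$ has $s(x)\le k$ and $V(x)>\epsilon$.
\end{thm}

The program, given in Appendix~\ref{app:opt}, is degenerate and has many variables.

Together, the two theorems locate the best possible risk level
\[
\epsilon^\star(k,R)=\inf\{\epsilon:\ \sup_dP_d(k,R,\epsilon)\le\beta\}.
\]
No guarantee for complexity at most $k$ that holds for all problems and rules can go below this level, even if $k$ is fixed in advance.

\begin{cor}\label{cor:opt}
Let $0<\beta\le1/4$ and $1\le h<n$, and put $\Lambda=\ln\binom hk+\ln\frac1\beta$. Then $h/n<\epsilon^\star\le\bar\epsilon$, and
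\begin{equation}\label{eq:sand}
\Lambda-23\ln(h+1)\le J(\epsilon^\star)\le J(\bar\epsilon)\le\Lambda+2\ln(k+2).
\end{equation}
Moreover, for fixed $\beta$,
\begin{equation}\label{eq:ratio}
\lim_{R\to\infty}\ \sup_{k\ge1,\ n\ge2(k+R)}\ \frac{\bar\epsilon(k,R)-(k+R)/n}{\epsilon^\star(k,R)-(k+R)/n}=1.
\end{equation}
\end{cor}

The proof is in Appendix~\ref{app:opt}. For instance, if $1\le k=o(R)$ and $n\ge2h$, both levels equal
\[
\frac Rn+\frac{1+o(1)}{n}\sqrt{2kR\Big(1-\frac Rn\Big)\ln\frac Rk}.
\]

\section{Conclusions}\label{sec:concl}

The sampling-and-discarding bound remains valid when the dimension is replaced by one plus a complexity that is checked after solving. This holds for all removal rules and for degenerate problems. The bound is tight up to a polynomial factor, and the margin that it prescribes is asymptotically optimal. We have not optimized the exponents in Theorem~\ref{thm:tight}, and the exact value of $P_d(k,R,\epsilon)$ for $k,R\ge1$ remains open.

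\appendices

\section{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:dom}}\label{app:main}

As in \cite{Cal26}, we first consider a finite population and then let it grow. We count by linear independence, in the manner of the algebraic proofs of the skew two-families theorem \cite{Lov77,Fra82,Kal84}. The vectors used here are tensor products, with one factor for the sample and one for the solution chosen within it.

\subsection{A finite population}

Fix $M\ge n$ scenarios, indexed by $[M]$, and integers $0\le v_k\le M-n$ for $0\le k<n-R$. Call a pair $(S,x)$, with $S\subseteq[M]$ and $|S|=n$, \emph{bad} if for some $k$:
\begin{itemize}
\item $x=x_B$ for a set $B\subseteq S$ with $|B|\le k$;
\item the set $D$ of scenarios in $S$ violated by $x$ has $|D|\le R$;
\item $x$ violates all scenarios in some set $O\subseteq[M]\setminus S$ with $|O|=v_k$.
\end{itemize}

\begin{lem}\label{lem:count}
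The number of bad pairs is at most
\begin{equation}\label{eq:count}
\sum_{A\subseteq[M],\,|A|=n}\ \max_k\binom{k+R}{k}\mathbf 1\{|A\cap[v_k]|\le k+R\}.
\end{equation}
\end{lem}

\begin{IEEEproof}
For each bad pair, fix $k$, $B$ and $O$ as above, and a set $C$ with $B\cup D\subseteq C\subseteq S$ and $|C|=k+R$.

\emph{First factor.} Let $\mathcal P_k$ be the space of real symmetric polynomials in $R$ variables with degree at most $k$ in each variable. These spaces increase with $k$, and $\dim\mathcal P_k=\binom{k+R}{k}$. Put
\[
\varphi(y)=\prod_{l=1}^R\prod_{i\in B}(y_l-i)\in\mathcal P_k.
\]
For $D'\subseteq[M]$ with $|D'|\le R$, let $y(D')\in\mathbb R^R$ list the elements of $D'$, followed by zeros. Then $\varphi(y(D'))\ne0$ if and only if $B\cap D'=\emptyset$.

\emph{Second factor.} Regard $\mathbb R^M$ as the space of functions on $[M]$. It has the standard basis $e_1,\dots,e_M$ and the basis $g_j(i)=i^{M-j}$, $j\in[M]$. For $i\in S\setminus C$, let $w_i$ be the polynomial of degree $M-v_k-1$ that equals $1$ at $i$ and vanishes on $[M]\setminus(O\cup\{i\})$. Thus $w_i\in\mathrm{span}\{g_j:j>v_k\}$. Put
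\[
\omega=\bigwedge_{i\in C}e_i\wedge\bigwedge_{i\in S\setminus C}w_i\ \in\ {\textstyle\bigwedge^n}\mathbb R^M.
\]
Write $e_A$ and $g_A$ for the exterior products of the basis vectors indexed by an $n$-set $A$, and write $\omega[A]$ for the coefficient of $e_A$ in $\omega$. Each $w_i$ is $e_i$ plus a vector supported on $O$. Therefore
\begin{equation}\label{eq:supp}
\omega[S]=\pm1,\qquad \omega[S']\ne0\ \Longrightarrow\ C\subseteq S'\subseteq S\cup O.
\end{equation}
In the basis $(g_j)$, only the $k+R$ factors $e_i$ can contribute an index $j\le v_k$. Therefore
\begin{equation}\label{eq:span}
\omega\in\mathcal G_k:=\mathrm{span}\{g_A:|A\cap[v_k]|\le k+R\}.
\end{equation}

\emph{Independence.} Associate with $(S,x)$ the vector $\varphi\otimes\omega$. Associate with a bad pair $(S',x')$, whose violated set is $D'$, the linear functional
\[
\varphi\otimes\omega\longmapsto\varphi(y(D'))\,\omega[S'].
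\]
It is nonzero on the vector of its own pair, because $B\cap D=\emptyset$.

Suppose that it is nonzero on the vector of a different pair $(S,x)$. Then $B\subseteq S'\setminus D'$, so $x'$ is feasible for the problem whose unique solution is $x_B=x$. Hence either $c^Tx'>c^Tx$ or $x'=x$. In the second case $S'\ne S$. By \eqref{eq:supp}, $S'$ then contains $D$ and at least one element of $O$, so $|D'|>|D|$.

If the pairs are ordered lexicographically by $(c^Tx,|D|)$, the matrix of functionals against vectors is thus triangular with nonzero diagonal. The vectors are linearly independent.

By \eqref{eq:span}, they lie in $\sum_k\mathcal P_k\otimes\mathcal G_k$. Since the $\mathcal P_k$ are nested, this space is the direct sum of the spaces $\mathcal P_{k(A)}\otimes g_A$. Here $k(A)$ is the largest $k$ with $|A\cap[v_k]|\le k+R$, and sets $A$ without such a $k$ are omitted. Its dimension is \eqref{eq:count}.
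\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:main}}

Extend the sample to an infinite independent sequence. Apply Lemma~\ref{lem:count} to its first $M$ terms, with $v_k=\lfloor\epsilon_k(M-n)\rfloor$. Let $Z_M$ be the number of bad pairs with $S=[n]$.

By exchangeability, $\E Z_M$ is at most \eqref{eq:count} divided by $\binom Mn$. The ordered elements of a uniformly random $n$-subset of $[M]$, divided by $M$, converge in distribution to $(U_{(1)},\dots,U_{(n)})$. Hence this quotient tends to $\Psi$.

Condition on the first $n$ scenarios. Each of the finitely many points counted by $Z$ has $s(x)\le k$ and $V(x)>\epsilon_k$ for some $k$. By the strong law of large numbers, it violates at least $v_k$ of the next $M-n$ scenarios for all large $M$. Thus $Z\le\liminf Z_M$ almost surely, and Fatou's lemma gives \eqref{eq:main}.

Bounding the maximum by the sum gives $\Psi\le\sum_kQ(k,R,\epsilon_k)$. Setting all levels but one equal to $1$ gives \eqref{eq:single}.\hfill$\blacksquare$

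\subsection{Proof of Corollary \ref{cor:dom}}

Say that a set of $N=n-R$ points \emph{crosses} if its $(k+1)$st smallest point exceeds $\epsilon_k$ for some $k<N$. Let $\Psi_0$ be the probability that $N$ uniform points cross.

If $U_{(k+R+1)}>\epsilon_k$, then deleting any $R$ of the $k+R$ smallest points leaves a set that crosses. So the maximum in \eqref{eq:main} is at most the number of crossing $N$-subsets. The inequality is strict when $U_{(1)}>\max_k\epsilon_k$, because then all $\binom nR$ subsets cross. This event has positive probability, so $\Psi<\binom nR\Psi_0$.

After division by $\binom Nk(1-\epsilon)^{N-k}$, the right side of \eqref{eq:pd} increases with $\epsilon$ and decreases with $k$. Hence the levels increase with $k$, and we can decompose at the first crossing, as in \cite[eq.~(14)]{Cal26}. Let $p_k$ be the probability that, among $k$ uniform points, the $i$th smallest is at most $\epsilon_{i-1}$ for all $i\le k$. Then
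\[
\Psi_0=\sum_{k<N}\binom Nkp_k(1-\epsilon_k)^{N-k},\qquad
\sum_{k\le m,\ k<N}\binom mkp_k(1-\epsilon_k)^{m-k}\le1\quad(0\le m\le N).
\]
Multiplying \eqref{eq:pd} by $p_k$ and summing over $k$ gives $\binom nR\Psi_0\le\beta$. The last claim follows because $\Psi$ is continuous in the levels.\hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:tight}}\label{app:tight}

We build a convex program in which the risks of the solutions follow a branching random walk, and then bound the maximum of that walk from below.

We use the following facts, valid for integers $0<i<m$:
\begin{gather}
\sqrt{\frac{m}{8i(m-i)}}\le b(i;m,p)\,e^{m\,\kl(i/m,p)}\le\sqrt{\frac{m}{2\pi i(m-i)}},\label{eq:stir}\\
F(i;m,i/m)\ge\frac12,\qquad F(i;m,p)\le e^{-m\,\kl(i/m,p)}\quad(p\ge i/m),\label{eq:cher}\\
m\,\kl(i/m,p)=\int_i^{mp}\frac{m(z-i)}{z(m-z)}\,dz.\label{eq:int}
\end{gather}
These are Stirling's bounds \cite[Ch.~10]{MS77}, the median of a binomial variable with integer mean \cite{KB80}, the Chernoff bound, and an identity checked by differentiation.

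Attach independent standard exponential variables $E_\sigma$ to all words $\sigma$ of length at most $h$ in the letters $\mathtt s$ (select) and $\mathtt d$ (discard). Let $\sigma|l$ be the prefix of length $l$, and put
\[
T_\sigma=\sum_{l=0}^{|\sigma|}\frac{E_{\sigma|l}}{n-l},\qquad U_\sigma=1-e^{-T_\sigma}.
\]
A word is \emph{complete} if it has $k$ letters $\mathtt s$ and $R$ letters $\mathtt d$. Let $W$ be the maximum of $U_\sigma$ over complete words.

The spacings of $n$ independent standard exponential variables are independent and exponential, with rates $n,n-1,\dots$. Hence, along a complete word, $(U_{\sigma|0},\dots,U_{\sigma|h})$ has the law of $(U_{(1)},\dots,U_{(h+1)})$.

\subsection{A convex program that realizes the walk}

The first lemma turns a recursive choice of coordinates into a convex minimization. Given an integer $p\ge1$ and $K\ge1$, put $\kappa=4pK$ and $\eta=1/(2\kappa K)$. For $t\in\mathbb R^p$, define
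\[
f(t)=\frac12\sum_{j=1}^p\eta^j(t_j-K-1)^2,\qquad f_{j,u}(t)=f(t)+\kappa\eta^j\big(t_j-u(t)\big).
\]

\begin{lem}\label{lem:conv}
For each $j\in[p]$, let $\mathcal U_j$ be a finite nonempty set of $C^2$ functions of $t_1,\dots,t_{j-1}$, whose gradients and Hessians have norm at most $K$. Define recursively $t_j^*=\min_{u\in\mathcal U_j}u(t^*)$, and suppose that $|t_j^*|\le K$ for all $j$. Then the functions $f_{j,u}$, $u\in\mathcal U_j$, are strongly convex. The maximum of $f$ and all these functions has the unique minimizer $t^*$, where it equals $f(t^*)$.
\end{lem}

\begin{IEEEproof}
The Hessian of $\kappa\eta^ju$ involves only the first $j-1$ coordinates and has norm at most $\eta^{j-1}/2$. Hence $\nabla^2f_{j,u}\succeq\frac12\nabla^2f$.

We have $f_{j,u}(t^*)\le f(t^*)$, with equality for a function $u_j\in\mathcal U_j$ that attains the minimum. For $j=p,\dots,1$, define
\[
\nu_j=K+1-t_j^*+\sum_{i>j}\nu_i\eta^{i-j}\partial_ju_i(t^*).
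\]
By backward induction, the sum has absolute value at most $4pK^2\eta=1/2$, and $0\le\nu_j\le4K$. Thus $\mu_j=\nu_j/\kappa$ satisfies $\mu_j\ge0$ and $\sum_j\mu_j\le1$. By construction,
\[
\Big(1-\sum_j\mu_j\Big)\nabla f(t^*)+\sum_j\mu_j\nabla f_{j,u_j}(t^*)=0.
\]
So zero is a subgradient of the maximum at $t^*$. Strong convexity gives uniqueness.
\end{IEEEproof}

\begin{lem}\label{lem:real}
For $d\ge k+2$ we have $P_d(k,R,\epsilon)\ge P(W>\epsilon)$, also within the restricted class in Theorem~\ref{thm:tight}.
\end{lem}

\begin{IEEEproof}
\emph{The program.} Let $p=k+1$. Fix $\tau>-\ln(1-\epsilon)$ and a large integer $L$. Call the intervals
\[
C_m=\big[(m-1)/L+1/L^2,\ m/L\big],\qquad m\in[L^2],
\]
\emph{cells}. Choose smooth functions $\chi_m\ge0$ on $\mathbb R$, with bounded derivatives, such that $\sum_m\chi_m=1$ and $\chi_m=1$ on $C_m$. Choose a smooth $\psi:\mathbb R\to[0,1]$ that vanishes outside $[-1/L,1/L]$ and has $\psi(0)=1$.

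A scenario is a table $\delta=(\xi_{j,m})_{j\in[p],\,m\in[L^2]}$ of independent standard exponential variables, each conditioned to be at most $L$. With $t_0=L$, define recursively
\begin{equation}\label{eq:u}
u_j^\delta(t)=\sum_m\chi_m(t_{j-1})\,\xi_{j,m}+L\sum_{1\le i<j}\psi\big(u_i^\delta(t)-t_i\big).
\end{equation}
The first sum uses $t_{j-1}$ to choose an entry in row $j$. The second keeps a scenario that fixed an earlier coordinate from fixing a later one. Define also
\[
u_j^0=2L\quad(j\le k),\qquad u_p^0(t)=\tau-t_1-\dots-t_k.
\]

The functions with index $j$ depend only on $t_1,\dots,t_{j-1}$. Their first two derivatives are bounded uniformly in $\delta$, and $0\le u_j^\delta\le pL$. So a single $K$ satisfies the hypotheses of Lemma~\ref{lem:conv} for all finite lists of scenarios. Minimize $y$ over $x=(t,y)\in\mathbb R^{k+2}$, with
\[
\mathcal X=\{y\ge f(t),\ y\ge f_{j,u_j^0}(t)\ \forall j\},\qquad
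\mathcal X_\delta=\{y\ge f_{j,u_j^\delta}(t)\ \forall j\}.
\]
For $d>k+2$, add the squares of the extra variables to $f$. All feasible sets are closed and convex and have nonempty interior. By Lemma~\ref{lem:conv}, the unique solution is $x_A=(t^*,f(t^*))$, where
\begin{equation}\label{eq:rec}
t_j^*=\min\Big\{u_j^0(t^*),\ \min_{i\in A}u_j^{\delta^{(i)}}(t^*)\Big\}.
\end{equation}
This point lies in $\mathcal X_\delta$ if and only if $t_j^*\le u_j^\delta(t^*)$ for all $j$.

Given the rows before row $j$, the scenario values in \eqref{eq:rec} are independent and have densities. Thus each minimum is almost surely attained only once. The scenarios attaining a minimum reproduce the solution, and deleting any of them changes it. The problem is therefore non-degenerate.

\emph{The removals.} Write a complete word as $\sigma=\mathtt d^{r_1}\mathtt s\,\mathtt d^{r_2}\mathtt s\cdots\mathtt s\,\mathtt d^{r_p}$. For $j=1,\dots,p$, carry out the following step.
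\begin{enumerate}
\item Read the first sum in \eqref{eq:u} for all $n$ scenarios.
\item Among the scenarios not yet discarded or selected, discard the $r_j$ with the smallest readings.
\item Select the next one, and let $t_j$ be its reading.
\end{enumerate}
This is possible because $h<n$. Let $I_\sigma$ be the set of $R$ discarded scenarios.

The readings at step $j$ depend on $\sigma$ only through $(r_1,\dots,r_{j-1})$. Call step $j$ \emph{regular} if its readings, over all such prefixes and all scenarios, lie in cells and differ pairwise by more than $1/L$.

If the earlier steps are regular, distinct prefixes have their values $t_{j-1}$ in distinct cells. Step $j$ then reads distinct entries of row $j$, and these are independent of all earlier readings. There are at most $np(R+1)^k$ readings in total, a number independent of $L$. Each entry is within total variation distance $e^{-L}$ of a standard exponential variable.

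We can therefore couple the procedure with an ideal one, in which every prefix receives $n$ new independent standard exponential readings. With probability tending to one as $L\to\infty$, the two agree and all steps are regular. In the ideal procedure, the spacing of readings that follows the word $\sigma|l$ has rate $n-l$, and these spacings are independent for distinct words. So the sums $t_1+\dots+t_p$, jointly over complete words, have the law of $(T_\sigma)$, and we identify them with it.

\emph{Complexity and risk.} Suppose that the procedures agree, that all steps are regular, and that $T_\sigma>\tau$. Evaluate \eqref{eq:u} at the point $t$ produced by $\sigma$. By induction on $j$, the second sum vanishes for scenarios not selected before step $j$, and it is at least $L$ for those selected before.

Hence \eqref{eq:rec}, with $A=[n]\setminus I_\sigma$, gives $t_j^*=t_j$ for $j\le k$ and
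\[
t_p^*=\tau-t_1-\dots-t_k<t_p.
\]
The first $k$ selected scenarios reproduce this solution, so $s(x_A)\le k$.

For a new scenario, let $\xi_j$ be the entry of row $j$ chosen by $t_{j-1}$. Except on an event of probability $O(k/L)$, we have $|\xi_j-t_j|>1/L$ for all $j\le k$, and then $u_j^\delta(t^*)=\xi_j$ for all $j\le p$. Since $P(\xi_j\ge z)\le e^{-z}$ for all real $z$, and $\sum_jt_j^*=\tau$,
\[
V(x_A)\ge1-e^{-\tau}-O(k/L)>\epsilon
\]
for large $L$. Let $L\to\infty$ and then $\tau\downarrow-\ln(1-\epsilon)$.
\end{IEEEproof}

If $k=0$ or $R=0$, there is only one complete word, and $P(W>\epsilon)=F(h;n,\epsilon)=Q$. Together with \eqref{eq:single}, this proves (c). If $\epsilon\le h/n$, a single word gives $P(W>\epsilon)\ge1/2$, which suffices for (a) and (b). We may now assume $h\ge1$ and $\epsilon>h/n$.

\subsection{Proof of part (a)}

We apply the second moment method to paths that stay below a line. This is a standard technique for branching random walks \cite{McD95,ABR09}. Write $J=J(\epsilon)$ and
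\[
H=H(k,R)=k\ln(h/k)+R\ln(h/R),
\]
where a term with coefficient zero is zero. The function $H$ is homogeneous of degree one and nondecreasing in each argument, and $H\le h\ln2$. By \eqref{eq:stir} and \eqref{eq:cher},
\[
e^H/\sqrt{2h}\le\binom hk\le e^H,\qquad Q\le e^{H-J}.
\]
It therefore suffices to prove
\begin{equation}\label{eq:second}
P(W>\epsilon)\ge\frac{\min\{1,e^{H-J}\}}{8(h+1)^4}.
\end{equation}
We use twice the fact that a finite real sequence with sum zero has a cyclic shift whose partial sums are all nonpositive. One starts just after a largest partial sum.

\emph{Balanced words.} Give the letters $\mathtt s$ and $\mathtt d$ the weights $k/h$ and $R/h$, and give a word the product of the weights of its letters. Complete words have weight $e^{-H}$. Call one \emph{balanced} if, for every $j$, its suffix of length $j$ has weight at least $e^{-jH/h}$. Every complete word has a balanced cyclic shift, so at least $\binom hk/h$ words are balanced.

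Complete words with a common prefix have suffixes of equal weight, and these weights sum to at most one. Hence at most $e^{(1-l/h)H}$ complete words share their first $l$ letters with a given balanced word.

\emph{First moment.} For a complete word $\sigma$, let $\mathcal A_\sigma$ be the event
\[
U_{\sigma|l}\le(l+1)\epsilon/h\quad(0\le l<h),\qquad U_\sigma>\epsilon.
\]
Given that exactly $h$ of $n$ uniform points lie in $[0,\epsilon]$, the $h+1$ spacings that they form in this interval are exchangeable. By cyclic shifting, with probability at least $1/(h+1)$ the $i$th point is at most $i\epsilon/(h+1)$ for all $i\le h$. Thus $P(\mathcal A_\sigma)\ge b(h;n,\epsilon)/(h+1)$.

Let $Y$ count the balanced words for which $\mathcal A_\sigma$ occurs. By \eqref{eq:stir},
\[
\E Y\ge\frac{e^H}{h\sqrt{2h}}\cdot\frac{e^{-J}}{(h+1)\sqrt{8h}}=\frac{e^{H-J}}{4h^2(h+1)}.
\]

\emph{Second moment.} Let $\sigma'\ne\sigma$ be complete words whose longest common prefix has length $l$; then $l\le h-2$. Put $i=l+1$, $a=i/h$ and $q=h/n$. The two words share their first $i$ order statistics, and on $\mathcal A_\sigma$ the last of these is at most $a\epsilon$. The later increments along $\sigma'$ are independent of those along $\sigma$. By \eqref{eq:cher},
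\begin{align*}
P(\mathcal A_{\sigma'}\mid\mathcal A_\sigma)
&\le F\Big(h-i;\,n-i,\,\frac{(1-a)\epsilon}{1-a\epsilon}\Big)\\
&\le\exp\Big(-n(1-aq)\,\kl\Big(\frac{(1-a)q}{1-aq},\frac{(1-a)\epsilon}{1-a\epsilon}\Big)\Big)\\
&=\exp\big(-n[\kl(q,\epsilon)-\kl(aq,a\epsilon)]\big)\ \le\ e^{-(1-a)J}.
\end{align*}
The equality follows by expanding the logarithms. The last step uses $\kl(aq,a\epsilon)\le a\,\kl(q,\epsilon)$, which holds by joint convexity. Since $e^{H/h}\le2$,
\[
\frac{\E Y^2}{\E Y}\le1+\sum_{l=0}^{h-2}e^{(1-l/h)H-(1-(l+1)/h)J}\le(2h+1)\max\{1,e^{H-J}\}.
\]
Now $P(W>\epsilon)\ge P(Y\ge1)\ge(\E Y)^2/\E Y^2$ gives \eqref{eq:second}.

\subsection{Proof of part (b)}

We use the first levels of the tree to obtain many independent trials. Put $g=\ln(h+1)$. The hypothesis gives $H-J\ge14g$, and $H\le h\ln2$ then forces $h\ge90$. With $m=\min\{k,R\}$ we have $H\le m\ln(eh/m)$. This forces $m\ge3$, and hence $H\le mg$.

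Set
\[
\alpha=6g/H,\quad\gamma=7g/H\le\tfrac12,\quad k_0=\lceil\alpha k\rceil,\quad R_0=\lceil\alpha R\rceil,\quad\ell=k_0+R_0.
\]
Since $H\le mg$, we have $k_0\le\gamma k$ and $R_0\le\gamma R$, so $\ell\le\gamma h$. Also $H(k_0,R_0)\ge\alpha H=6g$. Hence $\ell\ge6g/\ln2\ge39$, and the number of words with $k_0$ letters $\mathtt s$ and $R_0$ letters $\mathtt d$ is at least
\[
(h+1)^6/\sqrt{2\ell}\ge800(h+1)^4.
\]

Call such a word $\zeta$ \emph{high} if $U_{\zeta|\ell-1}>\ell/n$. By \eqref{eq:stir}, \eqref{eq:cher} and $\ell\le n/2$, this has probability
\[
F(\ell-1;n,\ell/n)\ge\tfrac12-(\pi\ell)^{-1/2}\ge0.4.
\]
With probability at least $(0.4-0.1)/0.9=1/3$, at least a tenth of these words are therefore high.

The variables attached to $\zeta$ and its extensions define a copy $W_\zeta$ of $W$ with parameters $(n-\ell,k-k_0,R-R_0)$. These copies are independent of each other and of the set of high words. If $\zeta$ is high and $W_\zeta>\epsilon':=(n\epsilon-\ell)/(n-\ell)$, then $W>\epsilon$.

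Let $H'$ and $J'$ be the values of $H$ and $J$ for such a copy at level $\epsilon'$. We have $J\le(1-2\gamma)H\le(1-\gamma)^2H$. Using \eqref{eq:int},
\[
J'=\int_h^{n\epsilon}\frac{(n-\ell)(z-h)}{(z-\ell)(n-z)}\,dz\le\frac J{1-\gamma}\le(1-\gamma)H\le H'.
\]
By \eqref{eq:second}, each copy exceeds $\epsilon'$ with probability at least $1/(8(h+1)^4)$. Hence $P(W>\epsilon)\ge\frac13(1-e^{-10})>\frac14$.\hfill$\blacksquare$

\section{Proofs of Theorem \ref{thm:opt} and Corollary \ref{cor:opt}}\label{app:opt}

\subsection{Proof of Theorem \ref{thm:opt}}

We create many candidate solutions with nearly independent violation counts, each identified by $k$ scenarios. Related ideas underlie the lower bounds in \cite{HK18,CGLS}. All limits below are for $R\to\infty$, uniformly in the admissible $k$ and $n$.

Put $G=\ln\binom hk\sim k\ln(R/k)$ and $v=R(1-R/n)\in[R/2,R]$. Then $G\to\infty$ and $G=o(R)$. By \eqref{eq:int}, if $i-R$, $m-n$ and $z>0$ are all $o(R)$, then
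\begin{equation}\label{eq:gauss}
m\,\kl\big(i/m,(i+z)/m\big)\sim z^2/(2v).
\end{equation}
Hence $n\epsilon-h\sim z_0:=\sqrt{2\theta vG}$. Define
\[
a=\Big\lfloor\frac R{\ln R}\Big\rfloor,\qquad L=\Big\lfloor\frac R{k\ln^3R}\Big\rfloor,\qquad p=\frac{n\epsilon-a+2a/L}{n-a}.
\]
Then $p\in(0,1)$ for large $R$, and $k\ln L\sim G$. Each of $k$, $\sqrt R$ and $a/L\sim k\ln^2R$ is $o(z_0)$.

Let $\mathcal X$ be a simplex with one vertex for each $w\in[L]^k$ and one further vertex $\star$. Give the vertices distinct costs, with $\star$ the most expensive. Each $\mathcal X_\delta$ is a face containing $\star$, drawn as follows.
\begin{itemize}
\item With probability $a/n$, the scenario is a \emph{label} $(j,l)$, uniform in $[k]\times[L]$. It keeps the vertices $w$ with $w_j=l$.
\item Otherwise, it excludes each $w$ independently with probability $p$.
\end{itemize}
Every solution is the cheapest remaining vertex, so Assumption~\ref{ass} holds. Every $w$ satisfies
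\[
nV(w)=a(1-1/L)+(n-a)p=n\epsilon+a/L>n\epsilon.
\]

With probability at least $\frac12-kLe^{-a/(kL)}=\frac12-o(1)$, at most $a$ scenarios are labels and all $kL$ labels occur. Condition on the positions and values of the labels in such a sample. The numbers of scenarios violated by the vertices $w$ are then independent, and each is stochastically at most $a+\mathrm{Bin}(n-a,p)$.

For $R-a-\sqrt R\le i\le R-a$ we have $(n-a)p-i\sim z_0$. Summing \eqref{eq:stir} over these $i$ and using \eqref{eq:gauss} gives
\[
F(R-a;n-a,p)\ge e^{-(\theta+o(1))G}.
\]
There are $L^k=e^{(1+o(1))G}$ vertices $w$, and $\theta<1$. So with conditional probability tending to one, some $w$ violates at most $R$ scenarios.

The cheapest point of $\mathcal S_R$ is then a vertex $w'\ne\star$, and its risk exceeds $\epsilon$. The $k$ labels $(j,w'_j)$ leave only $w'$ and $\star$, so $s(w')\le k$.\hfill$\blacksquare$

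\subsection{Proof of Corollary \ref{cor:opt}}

Bound \eqref{eq:single} gives $\epsilon^\star\le\bar\epsilon$. Lemma~\ref{lem:real} gives $P_{k+2}(k,R,\epsilon)\ge F(h;n,\epsilon)$, so $\epsilon^\star>h/n$ by \eqref{eq:cher}. The Chernoff bound applied to \eqref{eq:bar} gives the last inequality in \eqref{eq:sand}.

Suppose that $\sup_dP_d(k,R,\epsilon)\le\beta$. Theorem~\ref{thm:tight}(b) gives $Q<(h+1)^{14}$, and part (a) then gives $Q\le8(h+1)^{18}\beta$. On the other hand, $Q\ge\binom hke^{-J(\epsilon)}/\sqrt{8h}$ by \eqref{eq:stir}. Since $8\sqrt{8h}\le(h+1)^5$, the first inequality in \eqref{eq:sand} follows.

Now fix $\beta$ and let $R\to\infty$. If $k\ge\sqrt R$, then $\ln(h+1)=o(\ln\binom hk)$ uniformly, because $\binom hk\ge(h/m)^m$ with $m=\min\{k,R\}\to\infty$ and $h/m\ge2$. So \eqref{eq:sand} gives $J(\bar\epsilon)/J(\epsilon^\star)\to1$.

If $1\le k\le\sqrt R$, then \eqref{eq:sand} gives $J(\bar\epsilon)\le(1+o(1))\ln\binom hk$. Theorem~\ref{thm:opt} gives $J(\epsilon^\star)\ge\theta\ln\binom hk$ for every $\theta<1$ and all large $R$. The ratio again tends to one uniformly.

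Finally, $J$ is convex and vanishes at $h/n$, so
\[
1\le\frac{\bar\epsilon-h/n}{\epsilon^\star-h/n}\le\frac{J(\bar\epsilon)}{J(\epsilon^\star)}.
\]
This proves \eqref{eq:ratio}.\hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{CC05} G. Calafiore and M. C. Campi, ``Uncertain convex programs: randomized solutions and confidence levels,'' \emph{Math. Program.}, vol. 102, 2005.
\bibitem{CG08} M. C. Campi and S. Garatti, ``The exact feasibility of randomized solutions of uncertain convex programs,'' \emph{SIAM J. Optim.}, vol. 19, 2008.
\bibitem{CG11} M. C. Campi and S. Garatti, ``A sampling-and-discarding approach to chance-constrained optimization: feasibility and optimality,'' \emph{J. Optim. Theory Appl.}, vol. 148, 2011.
\bibitem{Cal10} G. C. Calafiore, ``Random convex programs,'' \emph{SIAM J. Optim.}, vol. 20, 2010.
\bibitem{CG18} M. C. Campi and S. Garatti, ``Wait-and-judge scenario optimization,'' \emph{Math. Program.}, vol. 167, 2018.
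\bibitem{GC24} S. Garatti and M. C. Campi, ``Non-convex scenario optimization,'' \emph{Math. Program.}, 2024, doi:10.1007/s10107-024-02074-3.
\bibitem{PD19} M. Picallo and F. D\"orfler, ``Sieving out unnecessary constraints in scenario optimization with an application to power systems,'' arXiv:1907.09822, 2019.
\bibitem{Cal26} G. C. Calafiore, ``Foundations and limits of risk guarantees for scenario decisions,'' arXiv:2612.34351, 2026.
\bibitem{RPM20} L. Romao, A. Papachristodoulou, and K. Margellos, ``On the exact feasibility of convex scenario programs with discarded constraints,'' arXiv:2003.13433, 2020.
\bibitem{Cal26b} G. C. Calafiore, ``Exact risk-complexity laws for projective boundaries in scenario optimization and distribution-free certification,'' arXiv:2609.01355, 2026.
\bibitem{Lan05} J. Langford, ``Tutorial on practical prediction theory for classification,'' \emph{J. Mach. Learn. Res.}, vol. 6, 2005.
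\bibitem{Ber25} G. O. Berger, ``Improved compression bounds for scenario decision making,'' arXiv:2501.08884, 2025.
\bibitem{HK18} S. Hanneke and A. Kontorovich, ``A new lower bound for agnostic learning with sample compression schemes,'' arXiv:1805.08140, 2018.
\bibitem{CGLS} K. L. Clarkson, B. G\"artner, J. Lengler, and M. Szedl\'ak, ``Random sampling with removal,'' arXiv:1512.04226.
\bibitem{Lov77} L. Lov\'asz, ``Flats in matroids and geometric graphs,'' in \emph{Combinatorial Surveys}. Academic Press, 1977.
\bibitem{Fra82} P. Frankl, ``An extremal problem for two families of sets,'' \emph{European J. Combin.}, vol. 3, 1982.
\bibitem{Kal84} G. Kalai, ``Intersection patterns of convex sets,'' \emph{Israel J. Math.}, vol. 48, 1984.
\bibitem{MS77} F. J. MacWilliams and N. J. A. Sloane, \emph{The Theory of Error-Correcting Codes}. North-Holland, 1977.
\bibitem{KB80} R. Kaas and J. M. Buhrman, ``Mean, median and mode in binomial distributions,'' \emph{Statist. Neerlandica}, vol. 34, 1980.
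\bibitem{McD95} C. McDiarmid, ``Minimal positions in a branching random walk,'' \emph{Ann. Appl. Probab.}, vol. 5, 1995.
\bibitem{ABR09} L. Addario-Berry and B. Reed, ``Minima in branching random walks,'' \emph{Ann. Probab.}, vol. 37, 2009.
\end{thebibliography}

\end{document}
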